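\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sure screening under a spectral bound\\ on the ridge partial correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for variable screening usually require large marginal correlations or a well conditioned design. We replace both by one condition: the ridge partial correlation matrices of the predictors have largest eigenvalue at most $M$. This is the familiar sparse eigenvalue condition with partial variances in place of variances. It allows arbitrarily large condition numbers and imposes no sign pattern, graph or factor structure. With $s$ important predictors among $p$, we show that a stepwise search over blocks of $\lfloor M\rfloor$ variables needs only $O(s^M\log p)$ observations. It selects exactly the true model when the squared partial correlations of the important predictors with the response exceed a multiple of $s^{M-1}\log(p)/n$. The search runs in polynomial time for every fixed $M$, and in time almost linear in $p$ for $M<3$. The exponent of $s$ has the right order in the following sense: an efficient method with exponent $o(M)$ would solve sparse regression on every Gaussian design with subpolynomial dependence on the condition number.
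\end{abstract}

\section{Introduction}
\label{sec:int}

In regression problems with far more predictors than observations, it is common to discard most predictors by a fast screening step. Such a step is useful only if it keeps the important ones. Sure independence screening (SIS) does so when every important predictor has a sizeable marginal correlation with the response \citep{fan:lv:2008}. Forward regression \citep{wang:2009} and iterated SIS \citep{zhan:jian:lan:2018} avoid this assumption. However, like the lasso \citep{bick:2009}, they rely on lower bounds for sparse or restricted eigenvalues of the design, and these fail when a few predictors are nearly collinear.

\citet{wang:2025} proposed ranking the predictors by their ridge partial correlation (RPC) with the response. Their statistic differs from the high dimensional ordinary least squares projection (HOLP) of \citet{wang:leng:2016} in that each coefficient is scaled by a ridge partial variance. Partial correlation is a natural measure of signal, since it vanishes exactly for the unimportant predictors and can stay large under extreme collinearity. But the guarantee stated for RPC again assumes that the condition number grows slowly. In the regime studied there the ridge partial variances are asymptotically equal, so they play no part in the theory. This leaves open whether partial variances can replace the eigenvalue conditions.

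Some assumption on the design appears to be needed for efficient computation \citep{zhan:wain:jord:2014,gao:arag:2025,lin:2026}, and the known positive results for ill conditioned designs each use a special structure. \citet{kkmm:2020} assume that the predictors and the response are jointly walk-summable. \citet{kkmr:2021} assume a known dependency graph of small treewidth. \citet{kkmr:2023} assume a known covariance matrix with few outlying eigenvalues, and ask which other ill conditioned families admit a small dictionary of features that correlates with every sparse signal. \citet{kkmr:2024} handle $h$ latent factors with about $(s^2+h)\log p$ observations, where $s$ is the number of important predictors. \citet{chan:2025} allow general designs but need a random support.

In this paper, we show that a spectral condition on partial correlations is enough. We define the RPC radius $M$ of a design as the supremum, over all ridge penalties, of the top eigenvalue of the ridge partial correlation matrix of the predictors. The radius is bounded for well conditioned designs, walk-summable designs, and factor models with a bounded number of factors. It remains bounded when these are combined, or nested a bounded number of times. We prove that a block stepwise method achieves sure screening and exact selection from $O(s^M\log p)$ observations, with no dependence on the condition number (Theorem~\ref{thm:main}). For sure screening at a slower rate, only the important predictors need to satisfy the condition (Theorem~\ref{thm:active}). We then show that every Gaussian design can be simulated by a design of bounded radius. Hence the exponent of $s$ must grow linearly in $M$, unless the dependence of efficient methods on the condition number can be made subpolynomial for all designs (Theorem~\ref{thm:sharp}).

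Several ingredients come from earlier work. Our condition is a Gaussian dual of spectral independence, and its use resembles the local-to-global arguments for Markov chains in \citet{alev:lau:2020} and \citet{anar:2020}. It makes the explained variance self-bounding, in a sense close to that of \citet{bouc:2000}. This property takes the place of the submodularity ratio of \citet{das:kemp:2011}, which can be arbitrarily small here. The algorithm is a block form of forward-backward selection \citep{zhan:2011} with a penalty of the extended BIC type \citep{chen:chen:2008}.

Section~\ref{sec:scree} introduces the radius and the screening method, and states the theorems. Section~\ref{sec:comp} deals with computation, and Section~\ref{sec:ex} with examples. Some remarks are collected in Section~\ref{sec:disc}. The supplement contains the proofs.

\section{Block partial correlation screening method}
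\label{sec:scree}

\subsection{Linear regression model}

We observe $n$ independent copies of a centered pair $(x,y)$ with $y=x^\top\beta+\epsilon$, and write
\[
Y=X\beta+\varepsilon,
\]
where $X$ is $n\times p$ and $p\ge2$. The covariance matrix $\Sigma$ of $x$ is positive definite and unknown, and $\var(\epsilon)=\sigma^2>0$. The true model is $t=\{j:\beta_j\neq0\}$, and $s=|t|\ge1$.

For $U\subseteq\{1,\dots,p\}$, let $\Sigma_U$ be the principal submatrix of $\Sigma$ and $X_U$ the matrix of the corresponding columns. Put $\|v\|_\Sigma^2=v^\top\Sigma v$. The partial variance of $x_j$ given the other variables in $U$ is $\sigma^2_{j\mid U}=1/(\Sigma_U^{-1})_{jj}$. The partial correlation $\rho_j$ of $y$ and $x_j$ given all other predictors satisfies
\begin{equation}
\label{eq:rho}
\frac{\rho_j^2}{1-\rho_j^2}=\frac{\beta_j^2}{\sigma^2(\Sigma^{-1})_{jj}}.
\end{equation}
We write $\preceq$ for the positive semidefinite order, and $\alpha_{\min}$, $\alpha_{\max}$ for the extreme eigenvalues. Finally, $\cor(\Omega)$ is the matrix $\Omega$ rescaled to have unit diagonal.

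\subsection{The ridge partial correlation radius}

Let $\Lambda$ be a diagonal matrix of nonnegative ridge penalties. The off-diagonal entries of $\cor\{(\Sigma+\Lambda)^{-1}\}$ are the negatives of the population ridge partial correlations between the predictors.

\begin{definition}
The RPC radius of $\Sigma$ is $M(\Sigma)=\sup_\Lambda\alpha_{\max}\big[\cor\{(\Sigma+\Lambda)^{-1}\}\big]$.
\end{definition}

By Lemma~\ref{lem:radius} of the supplement, $M(\Sigma)$ is the smallest $M$ such that
\begin{equation}
\label{eq:pre}
\sum_{j\in U}v_j^2\,\sigma^2_{j\mid U}\le M\var\Big(\sum_{j\in U}v_jx_j\Big)\qquad\text{for all $U$ and $v$.}
\end{equation}
With $\var(x_j)$ in place of $\sigma^2_{j\mid U}$, this would be the usual eigenvalue condition. Thus $1\le M(\Sigma)\le1/\alpha_{\min}\{\cor(\Sigma)\}$.

The last two quantities can be far apart. Let $g_j$ and $z_j$ be independent standard normal variables, and set
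\[
x_{2j-1}=g_j,\qquad x_{2j}=g_j+\eta z_j,\qquad y=(x_2-x_1)/\eta+\epsilon.
\]
Here $M(\Sigma)\le2$ for every $\eta>0$. As $\eta\to0$, both $\rho_1^2$ and $\rho_2^2$ tend to $1/(1+\sigma^2)$, while $X$ tends to a matrix independent of $Y$. Scores that are continuous in the data, such as those of SIS or of RPC with a fixed positive penalty, carry no information about $t$ in this limit. So a different search is required.

We also use a more restrictive quantity, based on the factor width of \citet{boma:2005}. The width $w(\Sigma)$ is the least $m$ such that every $\Sigma_U^{-1}$ is a sum of matrices $zz^\top$ in which $z$ has at most $m$ nonzero entries. By the Cauchy--Schwarz inequality, $M(\Sigma)\le w(\Sigma)$.

\subsection{The block partial correlation screening method}

For a submodel $\gamma$, let $Q(\gamma)$ be the residual sum of squares from regressing $Y$ on $X_\gamma$. The squared multiple partial correlation of $y$ with a block $B$, given $\gamma$, is
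\[
R^2_{B\mid\gamma}=1-Q(\gamma\cup B)/Q(\gamma).
\]
Block partial correlation (BPC) screening has a block size $m$, a threshold $\tau$ and a search tolerance $\theta\ge1$. It starts from $\gamma=\emptyset$.
\begin{enumerate}
\item While some $j\in\gamma$ has $Q(\gamma\setminus j)\le(1+\tau)Q(\gamma)$, delete one such $j$.
\item Find a block $B$ of at most $m$ variables for which $R^2_{B\mid\gamma}$ is at least $1/\theta$ times the maximum over such blocks. If $R^2_{B\mid\gamma}\ge(m+1)\tau$, add $B$ to $\gamma$ and return to Step 1. Otherwise stop.
\end{enumerate}
The output is the final model $\hat\gamma$ and its least squares estimate $\hat\beta$. Step 1 thresholds the statistic of \citet{wang:2025}, computed within $\gamma$ with zero penalty. The method does not use $s$, $\sigma$ or $\Sigma$.

The reason that small blocks suffice is as follows. The $j$th term on the left of \eqref{eq:pre} is the explained variance lost by deleting $x_j$. So among any $i$ missing variables there is one whose deletion loses at most a fraction $M/i$ of what they explain together. Deleting them one at a time, we reach a block of $\lfloor M\rfloor$ variables that retains a fraction of order $s^{-M}$.

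\subsection{Screening consistency}

We use the following assumptions, in which $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.
\begin{itemize}
\item[A1] The error $\epsilon$ is independent of $x$, $\|\epsilon\|_{\psi_2}\le c_1\sigma$, and $\|v^\top x\|_{\psi_2}\le c_1\|v\|_\Sigma$ for all $v$.
\item[A2] There is a matrix $\Sigma_0$ with $\Sigma_0\preceq\Sigma\preceq c_0\Sigma_0$ and $M(\Sigma_0)\le M$.
\end{itemize}
Every Gaussian model satisfies A1. A design with condition number $c_0$ satisfies A2 with $M=1$.

\begin{theorem}
\label{thm:main}
Assume {\normalfont A1} and {\normalfont A2}. Run BPC with $m=\lfloor M\rfloor$ and $\tau=A\log(p)/n$, where $A\ge A_0(c_0,c_1,M)$. There is a constant $C=C(c_0,c_1,M,A,\theta)$ such that, if $n\ge Cs^M\log p$, the following hold with probability at least $1-Cp^{-2}$.
\begin{enumerate}[label=(\alph*)]
\item The method stops after at most $\tau^{-1}\log\{6\var(y)/\sigma^2\}$ additions.
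\item $|\hat\gamma|\le Cs^M$ and $\|\hat\beta-\beta\|_\Sigma^2\le C\sigma^2s^M\log(p)/n$.
\item If $\min_{j\in t}\rho_j^2\ge Cs^{M-1}\log(p)/n$, then $\hat\gamma=t$.
\end{enumerate}
If also $w(\Sigma_0)\le m$, the same is true with $s^M$ replaced by $s$ and $s^{M-1}$ by $1$.
\end{theorem}
\begin{proof}
See Section~\ref{app:main}.
\end{proof}

Suppose that $s=O(n^\nu)$ and that $\min_{j\in t}|\rho_j|$ is at least of order $n^{-\kappa}$. Then BPC is selection consistent as $p\to\infty$, provided that
\[
\log p=o\big(\min\{n^{1-M\nu},\ n^{1-2\kappa-(M-1)\nu}\}\big).
\]
Neither the marginal correlations nor the condition number appear. Under the width condition, the rates in (b) and (c) have the orders that are optimal for $\Sigma=I$ when, say, $s\le\sqrt p$ \citep{wain:2009,rask:2011}.

The next result places no condition on the covariances that involve unimportant predictors. Its proof combines our block inequality with the greedy approximation argument of \citet{barr:2008}.

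\begin{theorem}
\label{thm:active}
Assume {\normalfont A1}, and assume {\normalfont A2} only for the $s\times s$ matrix $\Sigma_t$. Let $m=\lfloor M\rfloor$, and let $\hat\gamma$ result from $\lceil(ns^M/\log p)^{1/2}\rceil$ block additions chosen as in Step 2, with no threshold and no deletions. There is $C=C(c_0,c_1,M,\theta)$ such that, if $n\ge Cs^M\log p$, then with probability at least $1-Cp^{-2}$ we have $|\hat\gamma|<n$, and $\hat\gamma$ contains every $j$ with
\[
\rho_j^2\ge C\,\frac{\var(y)}{\sigma^2}\left(\frac{s^M\log p}{n}\right)^{1/2}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{app:active}.
\end{proof}

\subsection{Sharpness of the block size and the exponent}

The block size cannot be reduced. For $m\ge2$, let $x_j=g_j-\bar g+\eta z$, $j=1,\dots,m$, with independent standard normal $g_1,\dots,g_m,z$. The radius is at most $m$, and $z=\sum_jx_j/(m\eta)$. Yet the multiple correlation of $z$ with any $m-1$ of these predictors tends to zero with $\eta$.

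The exponent is more delicate. Say that a method \emph{succeeds} if it returns $\hat\beta$ with $\|\hat\beta-\beta\|_\Sigma^2\le\sigma^2$. We count arithmetic operations, and allow methods to draw normal variables.

\begin{theorem}
\label{thm:sharp}
Let $d\ge1$ be an integer.
\begin{enumerate}[label=(\alph*)]
\item For each $s=d2^D$, $D\ge1$, there are $s$ Gaussian predictors with $M(\Sigma)\le157d$ and a linear combination $f$ of them with the following property. For every $m$, the squared multiple correlation of $f$ with any $m$ predictors is at most $2^{m+1}(d/s)^d$.
\item Let $1\le q<d$. Suppose that a polynomial time method, given $s$, succeeds with probability at least $0.9$ from $\lceil Cs^q\log p\rceil$ observations in every Gaussian model with $|t|\le s$ and $M(\Sigma)\le157d$. Then there is a method for \emph{all} Gaussian models with unit predictor variances and $|t|\le s$. Given $s$ and $\Gamma\ge\max(1,\|\beta\|^2/\sigma^2)$, it runs in time polynomial in $p$ and $\Gamma$, and succeeds with probability at least $0.8$ from at most
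\[
C'\{s^q\log(p\Gamma)\}^{d/(d-q)}\,\Gamma^{q/(d-q)}
\]
observations, where $C'=C'(C,d,q)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{app:sharp}.
\end{proof}

Part (a) shows unconditionally that the fraction $s^{-M}$ above is sharp up to a constant in the exponent, even for larger blocks of fixed size.

In part (b), one may take $\Gamma=\var(y)/\{\sigma^2\alpha_{\min}(\Sigma)\}$. The lasso succeeds from $O(s\Gamma\log p)$ observations, and this linear dependence on conditioning is the standard benchmark for efficient methods \citep{kkmr:2023}. An exponent $q<d/2$ would improve on it for every design. Exponents $q=o(M)$ would give $\mathrm{poly}(s,\log p)\,\Gamma^{\delta}$ observations for every $\delta>0$.

\section{Fast statistical computation}
\label{sec:comp}

Let $L=\log\{6\var(y)/\sigma^2\}$. By Theorem~\ref{thm:main}(a), BPC makes $O(nL)$ additions and deletions. After each one, the residuals of $Y$ and of all columns on $X_\gamma$ can be updated in $O(np)$ operations, as can $(X_\gamma^\top X_\gamma)^{-1}$. Exhaustive search, with $\theta=1$, therefore costs $O(n^2p^mL)$ in total. We now save almost a factor of $p$ when $m\ge2$. The notation $\tilde O$ hides logarithmic factors.

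We use the following result of \citet{harp:2012}. For every $\delta>0$ there is $c\ge1$ for which $N$ points of $\mathbb R^n$ can be preprocessed in time $\tilde O(nN^{1+\delta})$, so that a query takes time $\tilde O(nN^\delta)$. With constant probability, a query returns a point within $c$ times the distance to its nearest neighbor.

\subsection{Algorithm for finding a block}

First let $m=2$. Let $r$ be the residual of $Y$, and let $u_j$, $j\notin\gamma$, be the residual of $X_j$ scaled to unit length. Since $u_i+u_j$ and $u_i-u_j$ are orthogonal, adding $\{i,j\}$ reduces $Q$ by
\begin{equation}
\label{eq:pair}
\frac{\{r^\top(u_i+u_j)\}^2}{\|u_i+u_j\|^2}+\frac{\{r^\top(u_i-u_j)\}^2}{\|u_i-u_j\|^2}.
\end{equation}
The denominators are nonzero on the event in Theorem~\ref{thm:main}. Call $|r^\top(z-z')|/\|z-z'\|$ the slope of two points $z,z'\in\{\pm u_j\}$.
\begin{enumerate}
\item Sort the points by $r^\top z$, and split them into two halves at a median $\mu$.
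\item For each point, find an approximate nearest neighbor in the other half, and record the pair.
\item Recurse within each half. Return the recorded pair with the largest slope.
\end{enumerate}

The steepest pair $(z,z')$ is separated at some split. Name the points so that $|r^\top z-\mu|\ge|r^\top(z-z')|/2$. The neighbor $z''$ found for $z$ satisfies $\|z-z''\|\le c\|z-z'\|$ and $|r^\top(z-z'')|\ge|r^\top z-\mu|$. So the returned slope is at least $1/(2c)$ times the largest one. By \eqref{eq:pair}, we may take $\theta=8c^2$.

For $m>2$, enumerate $m-2$ variables of the block, adjoin them to $\gamma$, and search for the remaining pair. Logarithmically many repetitions make the $i$th block search fail with probability at most $(ip)^{-2}$. Thus Theorem~\ref{thm:main} holds with total cost $\tilde O(n^2p^{m-1+\delta}L)$ for $m\ge2$. For every $M<3$ the cost is $\tilde O(n^2p^{1+\delta}L)$, which is close to the $O(n^2p)$ cost of RPC and HOLP.

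\section{Examples}
\label{sec:ex}

A design is walk-summable if the matrix of absolute partial correlations between predictors, with zero diagonal, has spectral radius less than one \citep{mali:2006}. Examples are Gaussian Markov chains and trees, and all designs with nonnegative partial correlations.

\begin{proposition}
\label{prop:ex}
The following hold for both $M(\cdot)$ and $w(\cdot)$.
\begin{enumerate}[label=(\alph*)]
\item The value is $1$ for diagonal matrices and at most $2$ for walk-summable designs.
\item It does not increase when predictors are rescaled, removed, or given independent measurement errors.
\item For a block diagonal matrix, it is the maximum over the blocks.
\item Adding a positive semidefinite matrix of rank $h$ multiplies it by at most $h+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{app:ex}.
\end{proof}

This covers all seven simulation designs of \citet{wang:2025}. The independent, compound symmetry, autoregressive, group and sparse factor designs have width at most $2$, however close their correlations are to one. The factor and extreme correlation designs have width at most $11$ and $10$, whatever the loadings.

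The operations can also be composed. Take any number of independent walk-summable groups, give each group its own $h_1$ factors, and add $h_2$ global factors and measurement errors. The width is at most $2(h_1+1)(h_2+1)$, although the total number of factors may far exceed $n$. BPC needs no knowledge of the groups, graphs or loadings.

Bounded radius is strictly weaker than bounded width. By Lemma~\ref{lem:block}(b), the designs in Theorem~\ref{thm:sharp}(a) with $d\ge2$ do not stay within a constant factor of designs of bounded width as $s$ grows.

\section{Discussion}
\label{sec:disc}

We have shown that partial variances can replace variances in the eigenvalue condition for sparse regression. The resulting assumptions on the design and on the signal both involve only partial correlations. The price is an exponent of order $M$ in the sample size, and Theorem~\ref{thm:sharp} ties that price to the difficulty of sparse regression on arbitrary designs.

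Some limitations remain. The lower bound for general algorithms is a reduction and not an unconditional bound, and we have not determined the best constant in the exponent. The running time has an exponent that grows with $M$, whereas the method of \citet{kkmr:2024} is polynomial in the number of factors. Whether almost linear time is possible for every fixed $M$ is open.

\newpage
\begin{center}
\textbf{\large Supplement to\\ ``Sure screening under a spectral bound on the ridge partial correlations''}
\end{center}
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Some notations}

\begin{itemize}
\item $\Theta^U$ is $\Sigma_U^{-1}$ padded with zeros to a $p\times p$ matrix. Likewise, $\hat\Theta^U$ is the padded version of $(X_U^\top X_U)^{-1}$.
\item $P_U$ is the orthogonal projection onto the column space of $X_U$.
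\item $\mathbf e_j$ is the $j$th coordinate vector, and $\diag(\Omega)$ is the diagonal part of $\Omega$.
\item For a given $c\in\mathbb R^p$, $F_\Sigma(U)=c^\top\Theta^Uc$. It equals the maximum of $(c^\top v)^2/\|v\|_\Sigma^2$ over nonzero $v$ supported on $U$.
\end{itemize}
Block inversion gives, for $j\in U$,
\begin{equation}
\label{eq:schur}
\Theta^{U\setminus j}=\Theta^U-\Theta^U\mathbf e_j\mathbf e_j^\top\Theta^U/\Theta^U_{jj}.
\end{equation}
Hence, for $\gamma\subseteq U$, the matrix $\Theta^U-\Theta^\gamma$ is positive semidefinite with rank at most $|U\setminus\gamma|$. The same facts hold for $\hat\Theta$.

\section{Some useful lemmas}

\begin{lemma}
\label{lem:radius}
The padded inverse of every principal submatrix of $\Sigma+\Lambda$ is a convex combination of the matrices $\Theta^U$. Moreover, $M(\Sigma)\le M$ if and only if
\begin{equation}
\label{eq:dom}
\Theta^U\preceq M\diag(\Theta^U)\quad\text{for all }U,
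\end{equation}
and this is equivalent to \eqref{eq:pre}.
\end{lemma}

An explicit determinantal form of the convex combination is given by \citet{mutn:2020}.

\begin{proof}
Add $\lambda\ge0$ to $\Sigma_{jj}$, where $j\in U$. By the Sherman--Morrison formula and \eqref{eq:schur}, $\Theta^U$ becomes $(1-\pi)\Theta^U+\pi\Theta^{U\setminus j}$ with $\pi=\lambda\Theta^U_{jj}/(1+\lambda\Theta^U_{jj})$. Induction over the coordinates proves the first claim.

The inequality in \eqref{eq:dom} is preserved by convex combinations, so \eqref{eq:dom} implies $M(\Sigma)\le M$. Conversely, $(\Sigma+\Lambda)^{-1}\to\Theta^U$ when the penalties vanish on $U$ and tend to infinity elsewhere. Inverting both sides of \eqref{eq:dom} on $U$ gives \eqref{eq:pre}.
\end{proof}

\begin{lemma}
\label{lem:block}
Let $\gamma$ and $J$ be disjoint, with $|J|=a\ge1$, and let $c$ vanish on $\gamma$.
\begin{enumerate}[label=(\alph*)]
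\item If $M(\Sigma)\le M$ and $m=\lfloor M\rfloor$, then some $B\subseteq J$ with $|B|\le m$ satisfies
\[
F_\Sigma(\gamma\cup B)\ge\{(m+1-M)/a\}^M\,F_\Sigma(\gamma\cup J).
\]
\item If $w(\Sigma)\le m$, then some such $B$ satisfies $F_\Sigma(\gamma\cup B)\ge F_\Sigma(\gamma\cup J)/a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $a\le m$, take $B=J$. Otherwise, use \eqref{eq:schur} and then \eqref{eq:pre} with $v=\Theta^Uc$. For every $U$,
\[
\sum_{j\in U}\{F_\Sigma(U)-F_\Sigma(U\setminus j)\}=\sum_{j\in U}\frac{v_j^2}{\Theta^U_{jj}}\le M\|v\|_\Sigma^2=MF_\Sigma(U).
\]
All the summands are nonnegative. So if $U\supseteq\gamma$ and $|U\setminus\gamma|=i>m$, some $j\in U\setminus\gamma$ has $F_\Sigma(U\setminus j)\ge(1-M/i)F_\Sigma(U)$. Start from $U=\gamma\cup J$ and delete such variables until $m$ remain.

Bernoulli's inequality gives $\{1+1/(i-M)\}^M\ge i/(i-M)$. Therefore
\[
\prod_{i=m+1}^a\Big(1-\frac Mi\Big)\ge\prod_{i=m+1}^a\Big(\frac{i-M}{i+1-M}\Big)^M=\Big(\frac{m+1-M}{a+1-M}\Big)^M,
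\]
and $a+1-M\le a$.

(b) Let $\Omega$ be the $J\times J$ block of $\Theta^{\gamma\cup J}$. Then $\Omega=\sum_kz_kz_k^\top$, where $z_k$ has a support $B_k\subseteq J$ of size at most $m$. The least value of $\|v\|_\Sigma^2$ over $v$ supported on $\gamma\cup J$ with $v_J=z_k$ is $z_k^\top\Omega^{-1}z_k$. Since $c_\gamma=0$,
\[
F_\Sigma(\gamma\cup J)=\sum_k(c_J^\top z_k)^2\le\max_kF_\Sigma(\gamma\cup B_k)\sum_kz_k^\top\Omega^{-1}z_k.
\]
The last sum is $\tr(\Omega^{-1}\Omega)=a$.
\end{proof}

\begin{lemma}
\label{lem:conc}
Assume {\normalfont A1}. There are positive constants $c_2,C_2$, depending only on $c_1$, with the following property. Put $K=\lfloor c_2n/\log p\rfloor$ and $\delta=C_2\sigma^2\log p$. If $K\ge s$, then with probability at least $1-C_2p^{-2}$,
\begin{align}
\tfrac23n\Sigma_U\preceq X_U^\top X_U&\preceq\tfrac43n\Sigma_U&&\text{whenever }|U|\le K,\label{eq:iso}\\
\|(P_U-P_{\gamma_0})\varepsilon\|^2&\le\delta\,|U\setminus\gamma_0|&&\text{whenever }\gamma_0\subseteq t\subseteq U,\label{eq:noise}\\
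\|\varepsilon\|^2\le\tfrac54n\sigma^2,\qquad Q(\gamma)&\ge\tfrac12n\sigma^2&&\text{whenever }|\gamma\cup t|\le K.\label{eq:rss}
\end{align}
\end{lemma}
\begin{proof}
We use three standard sub-Gaussian bounds \citep[Chapters 2, 4 and 6]{vers:2018}, with constants $c',C'$ that depend on $c_1$.
\begin{itemize}
\item For fixed $U$ with $|U|\le c'n$, \eqref{eq:iso} fails with probability at most $2e^{-c'n}$.
\item The bound $|\,\|\varepsilon\|^2-n\sigma^2|\le n\sigma^2/4$ fails with probability at most $2e^{-c'n}$.
\item For a fixed projection $P$ of rank at most $\ell$, the bound $\|P\varepsilon\|^2\le C'\sigma^2(\ell+u)$ fails with probability at most $2e^{-u}$.
\end{itemize}
There are at most $p^K\le e^{c_2n}$ nonempty sets of size at most $K$, and $n\ge\log(p)/c_2$. For small $c_2$, a union bound gives \eqref{eq:iso} and the bounds on $\|\varepsilon\|^2$.

A pair $(\gamma_0,U)$ in \eqref{eq:noise} is determined by $U\setminus\gamma_0$. So at most $p^\ell$ pairs have $|U\setminus\gamma_0|=\ell$. Condition on $X$, take $u=4\ell\log p$, and sum over $\ell\ge1$ to get \eqref{eq:noise}.

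Finally, choose $c_2\le1/(4C_2)$. Then $Q(\gamma)\ge\|\varepsilon\|^2-\|P_{\gamma\cup t}\varepsilon\|^2\ge3n\sigma^2/4-\delta K\ge n\sigma^2/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The proof has two parts. When no deletion is possible, the radius bounds the number of false variables, and this keeps the search among small models. When no addition is possible, Lemma~\ref{lem:block} bounds the signal that is still missing.

\begin{proof}
Work on the event of Lemma~\ref{lem:conc}, and put $M'=2c_0M$. By A2 and \eqref{eq:iso},
\begin{equation}
\label{eq:sand}
\tfrac23n(\Sigma_0)_U\preceq X_U^\top X_U\preceq\tfrac43c_0n(\Sigma_0)_U\qquad(|U|\le K).
\end{equation}
Combining this with \eqref{eq:dom} for $\Sigma_0$, we get, for $|U|\le K$ and $v$ supported on $U$,
\begin{equation}
\label{eq:samp}
\hat\Theta^U\preceq M'\diag(\hat\Theta^U),\qquad\sum_{j\in U}v_j^2/\hat\Theta^U_{jj}\le M'\|Xv\|^2.
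\end{equation}

Consider a model $\gamma$ with $|\gamma\cup t|\le K$. Let $\hat\beta$ be its least squares estimate and $r$ its residual. Define
\[
U=\gamma\cup t,\quad\gamma_0=\gamma\cap t,\quad a=|t\setminus\gamma|,\quad b=|\gamma\setminus t|,\quad\omega=\tau Q(\gamma),
\]
and let $G=Q(\gamma)-Q(U)=\|P_Ur\|^2$. Let $\zeta$ be supported on $\gamma_0$ with $X\zeta=P_{\gamma_0}\varepsilon$, and set $v=\hat\beta-\beta-\zeta$. Then $v_j=\hat\beta_j$ on $\gamma\setminus t$, and $v_j=-\beta_j$ on $t\setminus\gamma$. Also $P_Ur=(P_U-P_{\gamma_0})\varepsilon-Xv$, so \eqref{eq:noise} gives
\begin{equation}
\label{eq:err}
\|Xv\|^2\le2G+2\delta(a+b).
\end{equation}
Take $A_0=\max(8M'C_2,\,16M'/c_2)$. By \eqref{eq:rss}, $\omega\ge4M'\delta$.

\emph{Deletions.} Suppose that Step 1 deletes nothing from $\gamma$. Then
\[
\hat\beta_j^2/\hat\Theta^\gamma_{jj}=Q(\gamma\setminus j)-Q(\gamma)>\omega\qquad(j\in\gamma).
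\]
The matrix $\hat\Theta^U-\hat\Theta^\gamma$ is positive semidefinite, has rank at most $a$, and is bounded by $M'\diag(\hat\Theta^U)$. Rescaling by this diagonal and taking the trace yields
\[
\sum_{j\in U}\big(1-\hat\Theta^\gamma_{jj}/\hat\Theta^U_{jj}\big)\le M'a,
\]
where every term is nonnegative. Hence, by \eqref{eq:samp} and \eqref{eq:err},
\[
\omega(b-M'a)\le\sum_{j\in\gamma\setminus t}\omega\,\frac{\hat\Theta^\gamma_{jj}}{\hat\Theta^U_{jj}}\le\sum_{j\in\gamma\setminus t}\frac{v_j^2}{\hat\Theta^U_{jj}}\le2M'G+\frac\omega2(a+b).
\]
Rearranging gives
\begin{equation}
\label{eq:false}
b\le3M'a+4M'G/\omega.
\end{equation}

\emph{Size and termination.} Since $G/\omega\le1/\tau$, it follows from \eqref{eq:false} that on entering Step 2,
\[
|\gamma\cup t|+m\le(3M'+1)s+m+\frac{c_2n}{4\log p}\le K,
\]
provided that $C$ is large. Deletions do not increase $|\gamma\cup t|$. By induction, every model visited or examined has $|\gamma\cup t|\le K$.

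The criterion $\log Q(\gamma)+\tau|\gamma|$ does not increase at a deletion, and falls by at least $\tau$ at an addition. It starts at $\log\|Y\|^2\le\log\{3n\var(y)\}$, by \eqref{eq:iso} and \eqref{eq:rss}. It never goes below $\log(n\sigma^2/2)$. This proves (a).

\emph{Additions.} Now let $\gamma=\hat\gamma$. Put $\mu=M$ in general, and $\mu=1$ under the width condition. The vector $c=X^\top r$ vanishes on $\gamma$, and $Q(\gamma)-Q(W)=c^\top\hat\Theta^Wc$ for $\gamma\subseteq W\subseteq U$. Since the method has stopped, this reduction is less than $\theta(m+1)\omega$ whenever $|W\setminus\gamma|\le m$.

Apply Lemma~\ref{lem:block} to $\Sigma_0$ with $J=t\setminus\gamma$. By \eqref{eq:sand}, passing from $F_{\Sigma_0}(W)$ to $c^\top\hat\Theta^Wc$ changes the resulting ratio by a factor of at most $2c_0$. Thus
\begin{equation}
\label{eq:gain}
G\le C_3a^\mu\omega,\qquad C_3=2c_0\theta(m+1)(m+1-M)^{-M}.
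\end{equation}
This also holds for $a=0$, because then $G=0$.

\emph{Conclusion.} For large $C$ we have $C_3s^\mu\tau\le1/2$. Then $Q(\gamma)=Q(U)+G\le\|\varepsilon\|^2+Q(\gamma)/2$, and so $\omega\le\frac52A\sigma^2\log p$. From \eqref{eq:err}, \eqref{eq:false} and \eqref{eq:gain}, there is a constant $C_4$ with
\begin{equation}
\label{eq:final}
b\le C_4a^\mu,\qquad\|Xv\|^2\le C_4a^\mu\sigma^2\log p.
\end{equation}
Moreover $\|X\zeta\|^2\le\|P_t\varepsilon\|^2\le\delta s$. Together with \eqref{eq:iso} and $a\le s$, these bounds prove (b).

By \eqref{eq:iso}, $\hat\Theta^U_{jj}\le3\Theta^U_{jj}/(2n)\le3(\Sigma^{-1})_{jj}/(2n)$. Using \eqref{eq:rho}, \eqref{eq:samp} and \eqref{eq:final},
\[
\sum_{j\in t\setminus\gamma}\rho_j^2\le\frac{3}{2n\sigma^2}\sum_{j\in t\setminus\gamma}\frac{v_j^2}{\hat\Theta^U_{jj}}\le a\cdot\frac{3M'C_4s^{\mu-1}\log p}{2n}.
\]
The sum on the left has $a$ terms. If $C>3M'C_4/2$, the hypothesis of (c) forces $a=0$. Then $b=0$ by \eqref{eq:final}, and $\hat\gamma=t$.
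\end{proof}

\section{Proof of Theorem~\ref{thm:active}}
\label{app:active}

\begin{proof}
Let $N$ be the number of additions. For large $C$ we have $s+mN\le K<n$. Work on the event of Lemma~\ref{lem:conc}. Let $r_i$ be the residual after $i$ additions, and let $\Delta_i=\|r_i\|^2-\|\varepsilon\|^2$, which is nonincreasing in $i$. Since $r_i^\top Y=\|r_i\|^2$,
\[
r_i^\top X\beta=\|r_i\|^2-r_i^\top\varepsilon\ge\Delta_i/2.
\]
So $\|P_tr_i\|^2\ge\Delta_i^2/(4\|X\beta\|^2)$ whenever $\Delta_i>0$.

Apply Lemma~\ref{lem:block}(a) to the $s\times s$ matrix $\Sigma_0$, with $\gamma=\emptyset$ and $c=X_t^\top r_i$. As \eqref{eq:sand} holds for subsets of $t$, some $B\subseteq t$ with $|B|\le m$ has $\|P_Br_i\|^2\ge\|P_tr_i\|^2/(C_5s^M)$. Adding $B$ would reduce the residual sum of squares by at least $\|P_Br_i\|^2$. Therefore
\[
\Delta_{i+1}\le\Delta_i-\Delta_i^2/H,\qquad H=4\theta C_5s^M\|X\beta\|^2.
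\]
While $\Delta_{i+1}>0$, this gives $1/\Delta_{i+1}\ge1/\Delta_i+1/H$. Hence $\Delta_N\le H/N$.

Put $v=\hat\beta-\beta$. Then $\Delta_N=\|Xv\|^2-2\varepsilon^\top Xv$, so $\|Xv\|^2\le2\Delta_N+4\|P_{\hat\gamma\cup t}\varepsilon\|^2$. By \eqref{eq:iso}, \eqref{eq:noise} and the choice of $N$,
\[
\|v\|_\Sigma^2\le C_6\Big\{\frac{s^M\|\beta\|_\Sigma^2}{N}+\frac{\sigma^2(s+N)\log p}{n}\Big\}\le C_7\var(y)\Big(\frac{s^M\log p}{n}\Big)^{1/2}.
\]
If $j\notin\hat\gamma$, then $v_j=-\beta_j$ and $\|v\|_\Sigma^2\ge\beta_j^2/(\Sigma^{-1})_{jj}\ge\sigma^2\rho_j^2$. The result follows with $C>C_7$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

We encode each variable of an arbitrary design in $N=d2^D$ predictors, from which it can be recovered with error variance at most $(d/N)^d$. The encoding uses a chain of noise terms in which each level cancels the noise of the level before it. A change of basis then ensures that, in any subset of predictors, deleting one predictor can only break a link of the chain whose next level is already incomplete. This keeps the radius of order $d$.

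\begin{proof}
\emph{A piecewise polynomial basis.} Bisect $\{1,\dots,N\}$ repeatedly, down to $2^D$ leaves with $d$ points each. For an interval $J$ that is not a leaf, let $J^-$ and $J^+$ be its left and right halves. Let $G_0$ be the $N\times N$ matrix whose columns are the following functions of $\xi\in\{1,\dots,N\}$, for $i=1,\dots,d$:
\[
(*,i):\ \xi^{i-1},\qquad\qquad(J,i):\ \xi^{i-1}\,\mathbb I(\xi\in J^+).
\]
Give $(*,i)$ level $i-1$. If $J$ has depth $k\in\{0,\dots,D-1\}$, give $(J,i)$ level $d(k+1)+i-1$. The last level is $T=d(D+1)-1\ge dD$. The number $k_\ell$ of columns at level $\ell$ satisfies $k_0=1$ and $k_{\ell+1}\le2k_\ell$. Number the columns $e=1,\dots,N$ in order of level. They span all functions that are polynomials of degree less than $d$ on each leaf, so $G_0$ is invertible.

For a set $W$ of rows, let $V(W)$ consist of the columns whose restriction to $W$ is not a combination of the restrictions of earlier columns. Put
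\[
a_J=\min(d,|W\cap J|),\qquad b_J=a_{J^-}+a_{J^+}-a_J.
\]
We claim that
\begin{equation}
\label{eq:V}
V(W)=\{(*,i):i\le\min(d,|W|)\}\cup\{(J,i):i\le b_J\}.
\end{equation}
For the columns $(*,i)$ this follows from the Vandermonde determinant. The columns that precede those of depth $k$ span the piecewise polynomials of degree less than $d$ on the intervals of depth $k$. So each interval $J$ can be treated separately, and its columns add $b_J$ dimensions on $W$. It remains to show that the first $b=b_J\ge1$ of them are independent modulo polynomials of degree less than $d$ on $W\cap J$.

Here $a_{J^-}+a_{J^+}=d+b$, and both terms are at least $b$. Suppose that $\deg\pi<d$ and $\deg\phi<b$, with $\pi=0$ on $W\cap J^-$ and $\pi=\phi$ on $W\cap J^+$. By Rolle's theorem on each half, the $b$th derivative of $\pi$ has at least $(a_{J^-}-b)+(a_{J^+}-b)=d-b$ zeros, so it vanishes identically. Thus $\deg\pi<b$. This forces $\pi=0$ and then $\phi=0$, which proves \eqref{eq:V}.

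\emph{Exposed columns.} For $j\in W$, we identify the single column in $V(W)\setminus V(W\setminus j)$, and say that $j$ \emph{exposes} it. If $|W|\le d$, it is $(*,|W|)$. Otherwise, let $J$ be the smallest interval containing $j$ with $|W\cap J|>d$, and let $J'$ be the half of $J$ that contains $j$. Removing $j$ lowers $b_J$ by one and changes no other term in \eqref{eq:V}. So $j$ exposes $(J,b_J)$. We need two facts.
\begin{enumerate}[label=(\roman*)]
\item Each column is exposed by at most $2d$ rows.
\item For $\ell<T$, the number $E_\ell$ of exposed columns at level $\ell$ is at most the number $o_{\ell+1}$ of columns at level $\ell+1$ that lie outside $V(W)$.
\end{enumerate}
Fact (i) holds because $|W\cap J'|\le d$. Fact (ii) is clear when $|W|\le d$. Otherwise, map an exposed $(J,b_J)$ to $(J,b_J+1)$ if $b_J<d$. If $b_J=d$, map it to $(J',1)$ for one half $J'$ as above. In this case $J'$ is not a leaf because $\ell<T$, and $b_{J'}=0$ because $|W\cap J'|\le d$. The map is one-to-one into the columns counted by $o_{\ell+1}$.

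\emph{The chain.} Let $x_0$ be normal with variance at most one, and let $z_1,\dots,z_N$ be independent standard normal variables, independent of $x_0$. Let $\bar z_\ell$ be $k_\ell^{-1/2}$ times the sum of the $z_e$ at level $\ell$. Define
\[
u_1=z_1+x_0,\qquad u_e=z_e+(2/k_\ell)^{1/2}\bar z_{\ell-1}\quad\text{for $e$ at level }\ell\ge1.
\]
The $u_e$ are linearly independent, and $\var(u_e)\le3$. With $\bar u_\ell$ defined like $\bar z_\ell$, we have $\bar u_\ell=\bar z_\ell+\sqrt2\,\bar z_{\ell-1}$ for $\ell\ge1$. Telescoping gives
\begin{equation}
\label{eq:decode}
\sum_{\ell=0}^T(-\sqrt2)^{-\ell}\bar u_\ell=x_0+(-\sqrt2)^{-T}\bar z_T.
\end{equation}

Let $v$ be supported on $V(W)$. In $v^\top u$, the coefficient of a variable $z_e$ at level $\ell$ is $v_e+\psi_\ell$, where $\psi_T=0$ and
\[
\psi_\ell=\Big(\frac{2}{k_\ell k_{\ell+1}}\Big)^{1/2}\sum_{e\text{ at level }\ell+1}v_e\qquad(\ell<T).
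\]
Let $H_\ell$ be the sum of $(v_e+\psi_\ell)^2$ over level $\ell$. The sum in the display is at most $(k_{\ell+1}H_{\ell+1})^{1/2}+k_{\ell+1}|\psi_{\ell+1}|$ in absolute value. Hence
\[
\psi_\ell^2\le4H_{\ell+1}/k_\ell+8\psi_{\ell+1}^2.
\]
Columns outside $V(W)$ have $v_e=0$, so $o_{\ell+1}\psi_{\ell+1}^2\le H_{\ell+1}$. Since $E_\ell\le\min(k_\ell,o_{\ell+1})$, we obtain $E_\ell\psi_\ell^2\le12H_{\ell+1}$ for $\ell<T$. Therefore
\begin{equation}
\label{eq:exposed}
\sum_{e\text{ exposed}}v_e^2\le\sum_{\ell=0}^T(2H_\ell+2E_\ell\psi_\ell^2)\le26\sum_{\ell=0}^TH_\ell.
\end{equation}
The last sum is the variance that the $z_e$ contribute to $v^\top u$.

\emph{The encoded design.} Let $x$ be any centered Gaussian $p$-vector with variances at most one. Build one chain for each coordinate, using independent copies of $z$. Replace each chain $u$ by $G_0\diag(\eta,\eta^2,\dots,\eta^N)u$, where $0<\eta<1$. Call the resulting $pN$ predictors $x^*$, and their covariance matrix $\Sigma^*$.

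By the definition of $V(W)$, the predictors indexed by $W$ in one chain have the same span as
\[
u_e+\sum_{e'>e,\ e'\notin V(W)}Z_{ee'}\,\eta^{e'-e}u_{e'},\qquad e\in V(W),
\]
where the $Z_{ee'}$ are ratios of minors of $G_0$. As $\eta\to0$, this span converges to that of $\{u_e:e\in V(W)\}$.

Let $\Pi_U$ be the $L^2$ projection onto the span of $x^*_U$. By \eqref{eq:pre},
\[
M(\Sigma^*)=\max_U\Big\|\sum_{j\in U}(\Pi_U-\Pi_{U\setminus j})\Big\|.
\]
Consider the limiting projections, and a linear combination $f$ of the $u_e$ that lies in the limiting span of $x^*_U$. If $j$ exposes $e$, then $\var\{(\Pi_U-\Pi_{U\setminus j})f\}$ is $v_e^2$ times a partial variance of $u_e$, where $v_e$ is the coefficient of $u_e$ in $f$. This is at most $3v_e^2$. Apply (i), and sum \eqref{eq:exposed} over the chains. Since all the $z$'s are independent of one another and of $x$, the limiting norm is at most $2d\cdot3\cdot26=156d$. Hence $M(\Sigma^*)\le157d$ for small $\eta$.

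The choice of $\eta$ need not depend on the law of $x$. Indeed, $|Z_{ee'}|\le N!\,N^{dN}$, and the covariance matrix of all the $u_e$ has eigenvalues in $[9^{-N},3pN]$. So $\log(1/\eta)$ can be taken to be a fixed polynomial in $pN$.

\emph{Part (a).} Use a single chain with $x_0=0$, so that $s=N$. Put
\[
f_\ell=\sum_{i<\ell}(-\sqrt2)^i\bar z_i,\qquad f=f_{T+1}.
\]
Then $f$ is a linear combination of the predictors, and $\var(f_\ell)=2^\ell-1$. For $\ell\ge1$, the covariance of $f_\ell$ with $u_1$ is one. Its covariance with $u_e$ is zero at every level other than $0$ and $\ell$.

Let $|W|=m$ with $1\le m\le T$; for larger $m$ the claim is trivial. The set $V(W)$ has $m$ elements and contains the first column, so it misses some level $\ell\in\{1,\dots,m\}$ entirely. Then $f$ and $f_\ell$ have the same projection onto the span of $\{u_e:e\in V(W)\}$. The limiting squared multiple correlation is therefore at most
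\[
\var(f_\ell)/\var(f)\le2^{m-T}\le2^m(d/s)^d.
\]
Part (a) follows for small $\eta$.

\emph{Part (b).} Put $n_D=\lceil C(sd2^D)^q\log(pd2^D)\rceil$, and let $D\ge1$ be the least integer with $2^{dD}\ge100\,\Gamma n_D$. It exists because $q<d$. By minimality, $2^{(d-q)D}=O\{\Gamma s^q(\log p+D)\}$. Since we may assume $s\le p$, this gives $D=O\{\log(p\Gamma)\}$. So $N$ is polynomial in $p\Gamma$, and $n=n_D$ satisfies the stated bound.

Encode each of the $n$ observed vectors $x$, using fresh noise. By \eqref{eq:decode}, there is $\beta^*$ with at most $sN$ nonzero entries such that
\[
(x^*)^\top\beta^*=x^\top\beta+\chi,\qquad\chi\sim\mathcal N(0,2^{-T}\|\beta\|^2),
\]
where $\chi$ is a linear function of the added noise. The response $y^*=y+\chi$ follows an exact Gaussian linear model on $x^*$, with radius at most $157d$. The assumed method succeeds on $n$ copies of $(x^*,y^*)$ with probability at least $0.9$.

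We run it on $(x^*,y)$ instead. Conditioning on $x$ and the added noise shows that the Kullback--Leibler divergence between the two samples is at most $n2^{-T}\Gamma/2\le1/200$. By Pinsker's inequality, with probability at least $0.85$ the output satisfies $\|\hat\beta^*-\beta^*\|_{\Sigma^*}^2\le\sigma^2$.

Finally, $(x^*)^\top\hat\beta^*$ is a known linear function of $x$ and the added noise. Let $\hat\beta$ be its vector of coefficients on $x$. The corresponding vector for $\beta^*$ is $\beta$. By independence, $\|\hat\beta-\beta\|_\Sigma^2\le\|\hat\beta^*-\beta^*\|_{\Sigma^*}^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:ex}}
\label{app:ex}

\begin{proof}
Part (c), the diagonal case of (a), and the claims on rescaling and removal follow directly from \eqref{eq:dom} and the definition of width. The claim on measurement errors follows from the convex combination in Lemma~\ref{lem:radius}.

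(a) Rescale so that $\Sigma^{-1}=I-R$, where $R$ has zero diagonal. Let $|R|$ be its entrywise absolute value. The vector $g=(I-|R|)^{-1}1_p$ is positive, and $|R|g<g$ entrywise. Thus $I-R$ is a nonnegative diagonal matrix plus
\[
\sum_{i<j}|R_{ij}|\,g_ig_j\,z_{ij}z_{ij}^\top,\qquad z_{ij}=\mathbf e_i/g_i-\operatorname{sign}(R_{ij})\,\mathbf e_j/g_j.
\]
This representation is due to \citet{boma:2005}. It passes to subsets, as follows. Suppose that $\Theta^U=\sum_kz_kz_k^\top$ with supports of size at most two. By \eqref{eq:schur} and Lagrange's identity,
\[
\Theta^{U\setminus j}=\frac1{\Theta^U_{jj}}\sum_{k<l}(z_{lj}z_k-z_{kj}z_l)(z_{lj}z_k-z_{kj}z_l)^\top.
\]
Each vector in this sum has at most two nonzero entries. By induction, $M(\Sigma)\le w(\Sigma)\le2$.

(d) Let the added matrix be $\Phi\Phi^\top$, where $\Phi$ has $h$ columns. Fix $U$, and let $\Phi_U$ consist of the corresponding rows. Write $\Sigma_U^{-1}=S^\top S$ and $Z=S\Phi_U$. By the Woodbury identity,
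\[
(\Sigma_U+\Phi_U\Phi_U^\top)^{-1}=S^\top HS,\qquad H=(I+ZZ^\top)^{-1}.
\]

For the radius, let $u_j$ be the columns of $S$ scaled to unit length. Then $\sum_ju_ju_j^\top\preceq MI$ with $M=M(\Sigma)$. Put $\pi_j=u_j^\top(I-H)u_j\in[0,1)$, so that $\sum_j\pi_j\le M\tr(I-H)\le Mh$. The matrix $\cor(S^\top HS)$ is the Gram matrix of the unit vectors $u_j'=H^{1/2}u_j/(1-\pi_j)^{1/2}$. For every unit vector $g$,
\[
\sum_j(g^\top u_j')^2=\sum_j(g^\top H^{1/2}u_j)^2+\sum_j\pi_j(g^\top u_j')^2\le M+Mh.
\]

For the width, choose $S$ with at most $w(\Sigma)$ nonzero entries in each row. For any vector $g$,
\[
g^\top Hg=\frac{\det(J^\top J)}{\det(I_h+Z^\top Z)},\qquad J=\begin{pmatrix}Z&g\\I_h&0\end{pmatrix}.
\]
By the Cauchy--Binet formula, this is a sum of squares of linear forms, each involving at most $h+1$ coordinates of $g$. Substituting $g=Sv$ gives forms that involve at most $(h+1)w(\Sigma)$ coordinates of $v$.
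\end{proof}

\end{document}
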